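\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Random link neighborhood probabilities without independent distances: a five-point bound and a deterministic medium that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $N$ points drawn independently from a common distribution, with symmetric distances, no ties and possibly an independent noise on each link. When the distances are independent (random link model), the probability that a point is the $m$th neighbor of its $n$th neighbor (Cox probability) is given by a known hypergeometric formula. Here we determine how far this formula extends. We obtain a sharp linear lower bound on the five-point Cox probabilities, with equality exactly when the formula holds for every $N$. Four points do not suffice. Equality is impossible for norm distances in finite dimension. For countably many types of point, it forces the neighbor ranks to be those of the random link model. In general, however, it does not force independence: we construct a measurable, non-Euclidean distance function, with no link noise, for which the formula is exact for all $N$, $m$ and $n$. Thus no collection of Cox probabilities can certify that the distances are independent. One other rank probability, involving six points, does.
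\end{abstract}

\section{Introduction}

Consider points $X_1,\ldots,X_N$ drawn independently from a standard probability space $(\Omega,\mu)$, with distances
\[
D_{ij}=D(X_i,X_j,\xi_{ij}).
\]
The function $D$ is measurable and symmetric in its first two arguments. The link noises $\xi_{ij}=\xi_{ji}$ are uniform in $[0,1]$, independent of each other and of the points. We always assume that there are no ties, $\Pr(D_{12}=D_{13})=0$, and we call such a system a \emph{medium}. It is \emph{deterministic} if $D$ does not depend on the noise. Only the order of the distances will matter, so the triangle inequality is not imposed.

Two media are standard. In the \emph{random point problem} (RPP) the points lie in a $d$-dimensional space and their positions fix the distances. In the \emph{random link model} (RLM)~\cite{mp} the positions play no role and the distances are independent and identically distributed (i.i.d.).

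The \emph{Cox probability} $P^{(N)}_{m,n}$ is the probability that a given point has rank $m$ among the neighbors of its own $n$th neighbor. Cox~\cite{cox} calculated it for Poisson processes. Henze~\cite{henze} and Schilling~\cite{schilling} treated large samples from general densities, and Schilling also took the limit $d\to\infty$. Ter\c{c}ariol, Kiipper and Martinez~\cite{tkm} found the exact finite-size law of the RLM,
\begin{equation}
P^{(rl,N)}_{m,n}=\frac{N-1}{2N-3}\,\binom{N-2}{m-1}\binom{N-2}{n-1}\Big/\binom{2N-4}{m+n-2},
\label{eq:rl}
\end{equation}
and suggested that finite-size expressions could be used to check numerical codes and to build statistical tests. This raises the question of which media obey Eq.~\ref{eq:rl}, and whether their distances must be independent. We know of no earlier answer.

The closest results concern quasirandom graphs. Chung, Graham and Wilson~\cite{cgw} showed that a graph of density $p$ is quasirandom if almost all pairs of vertices have a fraction $p^2$ of common neighbors, whereas correct degrees and triangle density are not enough. Reiher and Schacht~\cite{rs} showed that a symmetric kernel $0\le W\le1$ is constant if $W(x,y)\int W(x,z)W(y,z)\,dz=p^3>0$ almost everywhere. As we shall see, Eq.~\ref{eq:rl} also imposes a common neighbor condition on almost every pair. But it tests each pair at one threshold only, namely its own distance, and this changes the conclusion.

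Here we prove that every medium satisfies
\begin{equation}
\Phi:=P^{(5)}_{1,2}+P^{(5)}_{3,4}+3\big(P^{(5)}_{1,3}+P^{(5)}_{2,4}\big)+12P^{(5)}_{1,4}\;\ge\;\frac85,
\label{eq:bound}
\end{equation}
with equality if and only if Eq.~\ref{eq:rl} holds for all $N$, $m$ and $n$. Our main result is that a deterministic medium attains equality. Its distance is a Borel function on $[0,1]^2$, with values in $[0,1]$, which is symmetric and vanishes on the diagonal. Adding $1$ off the diagonal turns it into a metric with the same ranks, although this metric is not separable.

In Sec.~\ref{sec:bound} we derive Eq.~\ref{eq:bound}, show that five points are needed, and treat media of finite dimension or with countably many types of point. In Sec.~\ref{sec:medium} we construct the deterministic medium and show that it is a $d\to\infty$ limit of Euclidean RPPs. In Sec.~\ref{sec:six} we give a six-point rank probability that does characterize the RLM. After the concluding remarks (Sec.~\ref{sec:conc}), the Appendix provides the matrices used in the construction.

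\section{Five-Point Bound for Cox Probabilities}
\label{sec:bound}

Fix $X_1$, $X_2$ and $D_{12}$, and consider three conditional probabilities for a third point:
\begin{enumerate}
\item $a$, the probability that $D_{13}<D_{12}$ (the ball around $X_1$),
\item $b$, the probability that $D_{23}<D_{12}$ (the ball around $X_2$),
\item $c$, the probability that both hold (their intersection).
\end{enumerate}
Let $F_x$ be the distribution function of $D_{12}$ given $X_1=x$. It is continuous for almost every $x$, since there are no ties. Hence $a=F_{X_1}(D_{12})$ and $b=F_{X_2}(D_{12})$ are each uniform in $[0,1]$. The law of $(a,b,c)$ is unchanged when $a$ and $b$ are exchanged. Also $\av{c}=1/3$, because each side of a triangle is equally likely to be the longest.

Given $X_1$, $X_2$ and $D_{12}$, the other $L=N-2$ points fall in these regions independently. There are $N-1$ choices for the neighbor of the first point, so
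\begin{equation}
\frac1{N-1}\sum_{m,n}P^{(N)}_{m,n}(1+u)^{n-1}(1+v)^{m-1}=\big\langle(1+au+bv+cuv)^{L}\big\rangle .
\label{eq:gf}
\end{equation}
The matrix $P^{(N)}$ is symmetric and has unit row sums. In the RLM one has
\begin{equation}
a=b\quad\mbox{and}\quad c=a^2\quad\mbox{almost surely.}
\label{eq:cond}
\end{equation}
In any medium satisfying Eq.~\ref{eq:cond}, the right side of Eq.~\ref{eq:gf} is $\int_0^1[(1+tu)(1+tv)]^L\,dt$, as in the RLM. Therefore Eq.~\ref{eq:cond} implies Eq.~\ref{eq:rl} for all $N$.

\subsection{Lower Bound and Equality Case}

Let $\beta_{ij}$ be the coefficient of $u^iv^j$ in Eq.~\ref{eq:gf}, and write $(L)_r=L(L-1)\cdots(L-r+1)$. Expanding the right side gives
\begin{align}
\beta_{11}&=\tfrac13L+(L)_2\av{ab},\nonumber\\
\beta_{31}&=\tfrac12(L)_3\av{a^2c}+\tfrac16(L)_4\av{a^3b},\label{eq:beta}\\
\beta_{22}&=\tfrac12(L)_2\av{c^2}+(L)_3\av{abc}+\tfrac14(L)_4\av{a^2b^2}.\nonumber
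\end{align}
Consider the nonnegative quantity
\begin{align*}
\Lambda&=\av{(c-a^2)^2}+\av{(1-c)(a-b)^2}\\
&=\av{c^2}+2\av{abc}-4\av{a^2c}-2\av{ab}+\tfrac{13}{15}.
\end{align*}
Since $a<1$ almost surely, $\Lambda=0$ is equivalent to Eq.~\ref{eq:cond}. For $N=5$, Eq.~\ref{eq:beta} gives
\[
3\Lambda=\beta_{22}-2\beta_{31}-2\beta_{13}-\beta_{11}+\tfrac{18}{5}.
\]
The left side of Eq.~\ref{eq:gf} gives $4\beta_{ij}=\sum\binom{n-1}{i}\binom{m-1}{j}P^{(5)}_{m,n}$. Thus
\[
12\Lambda=\frac{72}{5}-\sum_{m,n=1}^4w_{mn}P^{(5)}_{m,n},\qquad
w=\begin{pmatrix}0&0&0&0\\0&1&2&5\\0&2&3&7\\0&5&7&12\end{pmatrix}.
\]
Eliminating the diagonal entries of $P^{(5)}$ with the row sums, one obtains
\begin{equation}
\Phi=\frac85+12\Lambda .
\label{eq:identity}
\end{equation}

Suppose now that $P^{(N)}=P^{(rl,N)}$ for some $N\ge5$, so that the three coefficients in Eq.~\ref{eq:beta} have their RLM values. The first gives $\av{ab}=1/3$, hence $\av{(a-b)^2}=0$. The second then gives $\av{a^2c}=1/5$, and the third gives $\av{c^2}=1/5$. Hence $\av{(c-a^2)^2}=0$. This proves the following.

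\medskip\noindent\textbf{Result 1.} \emph{Every medium has $\Phi\ge8/5$. The following are equivalent: $\Phi=8/5$; Eq.~\ref{eq:cond} holds; $P^{(N)}=P^{(rl,N)}$ for one $N\ge5$; $P^{(N)}=P^{(rl,N)}$ for all $N$.}
\medskip

Some values are shown in Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccccc|cc}
\hline\hline
medium&$P^{(5)}_{1,2}$&$P^{(5)}_{3,4}$&$P^{(5)}_{1,3}$&$P^{(5)}_{2,4}$&$P^{(5)}_{1,4}$&$\Phi$&$\Lambda$\\
\hline
additive&1/5&1/5&1/5&1/5&1/5&4&1/5\\
ring&2/9&8/27&2/27&4/27&1/27&44/27&1/405\\
RLM&2/7&2/7&4/35&4/35&1/35&8/5&0\\
\hline\hline
\end{tabular}
\caption{Five-point probabilities. The additive medium has $D_{ij}=X_i+X_j$ with $X_i$ uniform in $[0,1]$, so $a$ and $b$ are independent and $c=\min(a,b)$. For uniform points on a ring, $a=b$ and $c=\max(a/2,2a-1)$.}
\label{tab}
\end{table}

\subsection{Four-Point Systems}

For $N=4$ and $a=b$, the only moments left free in Eq.~\ref{eq:gf} are $\av{ac}$ and $\av{c^2}$. Their RLM values are $1/4$ and $1/5$.

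Take two equally likely types of point, $x=\pm1$, and let
\[
\Pr(D_{12}\le t\mid X_1=x,X_2=y)=t+xy\,h(t),\qquad0\le t\le1,
\]
where $h(0)=h(1)=0$ and $|h'|\le1$. When $D_{12}=t$ one has $a=b=t$ and $c=t^2+xy\,h(t)^2$. The joint density of $t$ and $xy=\pm1$ is $(1\pm h')/2$. Integration by parts gives
\[
\av{ac}=\frac14-\frac13\int_0^1h^3\,dt,\qquad
\av{c^2}=\frac15-\frac43\int_0^1t\,h^3\,dt+\int_0^1h^4\,dt .
\]
Let $h$ consist of symmetric triangular bumps on the four quarters of $[0,1]$, with heights $-3\epsilon$, $4\epsilon$, $-4\epsilon$ and $3\epsilon$. The three integrals are $0$, $17\epsilon^3/64$ and $337\epsilon^4/10$. For $\epsilon=85/8088$ both moments take their RLM values, and $|h'|\le32\epsilon<1$.

This medium has $P^{(4)}=P^{(rl,4)}$, but $\Lambda=\int h^4\,dt>0$. So \emph{five cannot be replaced by four in Result 1.}

\subsection{Finite Dimensionality and Discrete Media}
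\label{sec:rigid}

Let $D(x,y)=\|x-y\|$ for a norm on $\mathbb{R}^d$. We use a covering by cones, as in Stone's lemma~\cite{stone}. A maximal set of unit vectors at mutual distances at least $1/2$ has at most $5^d$ elements, by comparison of volumes. So the nonzero vectors split into at most $5^d$ cones, in each of which any two unit vectors are at distance less than $1$. If $y$ and $z$ lie in one cone and $\|z\|\le\|y\|$, then
\[
\|y-z\|\le\|y\|-\|z\|+\|z\|\,\Big\|\frac{y}{\|y\|}-\frac{z}{\|z\|}\Big\|<\|y\| .
\]

Center the cones at $X_1$ and put $t=5^{-d}$. Given $X_1$, let $p_i$ be the probability that $X_2$ lies in the $i$th cone and $a\le t$, so that $\sum p_i=t$. If $X_3$ lies in the same cone as $X_2$ and is nearer to $X_1$, it belongs to both balls. Therefore
\[
\av{c\,1_{a\le t}}\ge\frac12\Big\langle\sum_ip_i^2\Big\rangle\ge\frac{t^3}{2},
\qquad\mbox{while}\qquad\av{a^21_{a\le t}}=\frac{t^3}{3}.
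\]
The Cauchy--Schwarz inequality gives $\Lambda\ge(t^3/6)^2/t$. By Eq.~\ref{eq:identity},
\begin{equation}
\Phi\ge\frac85+\frac{5^{-5d}}{3}.
\label{eq:dim}
\end{equation}

Next, let $\mu$ be carried by countably many atoms, with arbitrary link noise, and suppose that Eq.~\ref{eq:cond} holds. The variables $U_{ij}=F_{X_i}(D_{ij})$ are symmetric because $a=b$, and they give the same neighbor ranks as the $D_{ij}$. Put
\begin{equation}
W_t(x,z)=\Pr(U_{12}\le t\mid X_1=x,X_2=z).
\label{eq:W}
\end{equation}
Its mean over $z$ is $t$, so it is continuous in $t$ when $x$ and $z$ are atoms. Condition on $X_1=X_2=x$, an event of positive probability. At $t=U_{12}$,
\[
0=c-a^2=\sum_z\mu(z)\,[W_t(x,z)-t]^2 .
\]
The term $z=x$ says that $U_{12}$ equals its own conditional distribution function evaluated at $U_{12}$. So $U_{12}$ is conditionally uniform. The sum then vanishes for almost every $t$, and $W_t(x,z)=t$ for all atoms $x$, $z$ and all $t$. Hence the $U_{ij}$ are i.i.d.

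\medskip\noindent\textbf{Result 2.} \emph{Eq.~\ref{eq:dim} holds for every norm on $\mathbb{R}^d$ and every distribution without ties. A medium with countably many types of point and $\Phi=8/5$ has the same joint law of all neighbor ranks as the RLM.}

\section{Deterministic Medium with Random Link Probabilities}
\label{sec:medium}

We now construct a deterministic distance $D$, with values in $[0,1]$, such that for all points $X$ and $Y$
\begin{align}
\mu\{Z:D(X,Z)\le t\}&=t\quad\mbox{for }0\le t\le1,\label{eq:goal1}\\
\mu\{Z:D(X,Z)\le t,\ D(Y,Z)\le t\}&=t^2\quad\mbox{for }t=D(X,Y).\label{eq:goal2}
\end{align}
These two equations imply Eq.~\ref{eq:cond}.

The obstacle was seen in Sec.~\ref{sec:rigid}: two points of the same type have too many common neighbors. Think of $t$ as a time at which the links of length $t$ are removed. We give each point a sequence of labels, with more possible values at earlier times. The common neighbor condition at each stage will fail only for pairs that share an earlier label, and their links will already have been removed. There is no first stage, so every stage has earlier ones to do this for it.

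\subsection{Labels and Kernels}

Let $q_k=2^{k+11}$ for $k\ge0$. A \emph{site} is a sequence $x=(x_*;x_0,x_1,\ldots)$, with a \emph{sector} $x_*\in\{1,2,3,4\}$ and letters $x_k\in\{1,\ldots,q_k\}$. Let $\nu$ be the uniform product measure on sites. The $k$th \emph{label} consists of the sector and nine consecutive letters,
\[
\ell_k(x)=(x_*;x_k,\ldots,x_{k+8}).
\]
For a pair of sites $(x,y)$, let $\delta_k$ be $1$ if $x_k=y_k$ and $0$ otherwise. Define the symmetric functions of the pair
\[
e_k=\delta_{k+1}\cdots\delta_{k+8},\qquad
\kappa_k=\frac{1-q_k\delta_k}{q_k-1},\qquad
T_k=\prod_{j\ge k}(1+e_j\kappa_j).
\]
Notice that $|\kappa_k|\le1$ and that $\kappa_k$ has zero mean over $y_k$. The $j$th factor of $T_k$ is zero if the letters $j,\ldots,j+8$ all agree. Otherwise it is $1$ or $q_j/(q_j-1)$. Hence the product converges and $0\le T_k\le2$. For each $x$, the Borel--Cantelli lemma shows that only finitely many factors vanish for $\nu$-almost every $y$, and then $T_k\to1$.

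The product has the factorization
\begin{equation}
e_kT_{k+1}=e_k(1-\delta_{k+9})R_k,\qquad
R_k=\Big(1+\frac{e_{k+9}}{q_{k+9}-1}\Big)T_{k+10}.
\label{eq:factor}
\end{equation}
To check it, suppose $e_k=1$. If $\delta_{k+9}=1$, the factor $j=k+1$ vanishes. If $\delta_{k+9}=0$, then $e_{k+1}=\cdots=e_{k+8}=0$, and the remaining factors form $R_k$. Notice that $0\le R_k\le2$ and that $R_k$ depends only on the letters of index at least $k+10$.

In the Appendix we construct a real symmetric matrix $M_k$, indexed by the values of $\ell_{k+1}$, such that:
\begin{enumerate}
\item its entries between labels in the same sector are $e_k(1-\delta_{k+9})$,
\item its entries between different sectors have modulus at most $2^{-k-3}$,
\item its distinct rows are orthogonal.
\end{enumerate}
Define
\[
g_k(x,y)=\kappa_k(x,y)\;M_k\big(\ell_{k+1}(x),\ell_{k+1}(y)\big)\;R_k(x,y).
\]
The three factors depend on disjoint sets of coordinates, and no letter of index below $k$ occurs. Integrating first over the letter of smallest index gives, for all $x$ and $y$,
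\begin{equation}
\int g_j(x,z)\,d\nu(z)=0,\qquad
\int g_i(x,z)\,g_j(y,z)\,d\nu(z)=0\quad(i\ne j).
\label{eq:orth1}
\end{equation}
Integrating first over $\ell_{j+1}(z)$ and using the orthogonality of the rows gives
\begin{equation}
\int g_j(x,z)\,g_j(y,z)\,d\nu(z)=0\quad\mbox{if }\ell_{j+1}(x)\ne\ell_{j+1}(y).
\label{eq:orth2}
\end{equation}

Within a sector, Eq.~\ref{eq:factor} gives $g_k=\kappa_ke_kT_{k+1}=T_k-T_{k+1}$. Between different sectors, $|g_k|\le2^{-k-2}$. Put
\[
A_k=\begin{cases}T_k&\mbox{if }x_*=y_*,\\[2pt]1+\sum_{j\ge k}g_j&\mbox{if }x_*\ne y_*.\end{cases}
\]
In the second case $1/2\le A_k\le3/2$. These kernels have the following properties:
\begin{enumerate}
\item[(A1)] $0\le A_k\le2$ and $A_k=A_{k+1}+g_k$.
\item[(A2)] $A_k(x,y)=0$ exactly when $\ell_j(x)=\ell_j(y)$ for some $j\ge k$.
\item[(A3)] $A_j(x,y)\to1$ whenever $A_k(x,y)>0$ for some $k$. For each $x$, this holds for almost every $y$.
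\item[(A4)] $A_k\le(1+2^{-k-1})A_{k+1}$.
\end{enumerate}
For (A4), use $\kappa_k\le1/(q_k-1)$ within a sector, and $g_k\le2^{-k-2}\le2^{-k-1}A_{k+1}$ between sectors.

\subsection{Survival Probabilities}

Let $t_k=2^{-k}$ and $s_k=1-t_k$. Define $S_t(x,y)$ for $0<t\le1$ by $S_{t_k}=s_kA_k$ and linear interpolation in $t$. By (A4),
\[
s_kA_k\le(s_k+2^{-k-1})A_{k+1}=s_{k+1}A_{k+1},
\]
so $S_t$ is nonincreasing in $t$. By (A3), it tends to $1$ as $t\to0$ unless it vanishes identically. In particular $0\le S_t\le1$.

Write $t=(1-\theta)t_{k+1}+\theta t_k$ with $0<\theta\le1$. For each $x$ and almost every $z$,
\[
S_t(x,z)=(1-t)\Big[1+\sum_{j>k}g_j(x,z)\Big]+\theta s_k\,g_k(x,z).
\]
The partial sums are bounded, by (A1), so one may integrate term by term. Eqs.~\ref{eq:orth1} and~\ref{eq:orth2} give
\begin{equation}
\int S_t(x,z)\,d\nu(z)=1-t
\label{eq:S1}
\end{equation}
and, provided that $\ell_{j+1}(x)\ne\ell_{j+1}(y)$ for all $j\ge k$,
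\begin{equation}
\int S_t(x,z)\,S_t(y,z)\,d\nu(z)=(1-t)^2 .
\label{eq:S2}
\end{equation}
By (A2), this proviso holds whenever $S_{t_{k+1}}(x,y)>0$. A link whose length exceeds $t$ with probability $S_t$ therefore has the correct number of common neighbors at its own length. It remains to produce such lengths without noise.

\subsection{Removal of the Link Noise}

We use the usual construction of pairwise independent variables by sums modulo one. A \emph{point} $X$ consists of a site $x$ and of phases $\omega_{j,\ell}(X)\in[0,1)$, one for each $j\ge0$ and each possible value $\ell$ of the label $\ell_{j+1}$. Under $\mu$, the site has law $\nu$ and the phases are uniform, independent of each other and of the site. For points $X$ and $Y$ with sites $x$ and $y$, put
\[
\zeta_j(X,Y)=\omega_{j,\ell_{j+1}(y)}(X)+\omega_{j,\ell_{j+1}(x)}(Y)\pmod 1,
\]
taken in $[0,1)$. For $t_{k+1}<t\le t_k$, say that the link $XY$ \emph{survives to} $t$ if
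\begin{equation}
\zeta_j(X,Y)\,S_{t_{j+1}}(x,y)<S_{\min(t,t_j)}(x,y)\quad\mbox{for all }j\ge k.
\label{eq:survive}
\end{equation}
Since $S_t$ is nonincreasing, survival to $t$ implies survival to every earlier time. Define $D(X,Y)$ as the supremum of the times to which the link survives, and as $0$ if there are none. This is a symmetric Borel function, and $D(X,X)=0$ by (A2).

If the $\zeta_j$ with $j\ge k$ are i.i.d.\ uniform, Eq.~\ref{eq:survive} has probability $S_t(x,y)$. Indeed, when $S_t=0$ the condition $j=k$ fails. When $S_t>0$ the probability is
\[
\frac{S_t}{S_{t_{k+1}}}\prod_{j>k}\frac{S_{t_j}}{S_{t_{j+1}}}=\frac{S_t}{\lim_jS_{t_j}}=S_t .
\]

Fix $X$ and let $Z$ be a random point with site $z$. Given $z$, the variables $\zeta_j(X,Z)$ use distinct phases of $Z$, so they are i.i.d.\ uniform. By Eq.~\ref{eq:S1}, the link $XZ$ survives to $t$ with probability $1-t$. Hence $D(X,Z)$ is uniform, which is Eq.~\ref{eq:goal1}. It also follows that survival to $t$ agrees with the event $D(X,Z)>t$ up to a null set.

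Now fix $X$ and $Y$, and let $t=D(X,Y)$. For $t=0$, Eq.~\ref{eq:goal2} follows from Eq.~\ref{eq:goal1}. Otherwise choose $k$ with $t_{k+1}<t\le t_k$. Then:
\begin{enumerate}
\item The link $XY$ survives beyond $t_{k+1}$, so $S_{t_{k+1}}(x,y)>0$. Hence $\ell_{j+1}(x)\ne\ell_{j+1}(y)$ for all $j\ge k$.
\item The variables $\zeta_j(X,Z)$ and $\zeta_j(Y,Z)$ with $j\ge k$ therefore all use distinct phases of $Z$. Given $z$, they are jointly i.i.d.\ uniform.
\item Eq.~\ref{eq:survive} involves no $\zeta_j$ with $j<k$. So, given $z$, both $XZ$ and $YZ$ survive to $t$ with probability $S_t(x,z)S_t(y,z)$.
\end{enumerate}
By Eq.~\ref{eq:S2}, both distances exceed $t$ with probability $(1-t)^2$. Both are at most $t$ with probability $1-2(1-t)+(1-t)^2=t^2$, which is Eq.~\ref{eq:goal2}.

Two points with the same label $\ell_k$ have $S_{t_k}=0$, and hence $D\le2^{-k}$. Finally, a standard Borel space with a nonatomic probability measure is Borel isomorphic to $[0,1]$ with Lebesgue measure~\cite[Theorem 17.41]{kechris}. We have obtained the main result.

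\medskip\noindent\textbf{Result 3.} \emph{There is a symmetric Borel function $D:[0,1]^2\to[0,1]$, zero on the diagonal, with the following properties. For independent uniform points, the distances $D(X_i,X_j)$ are uniformly distributed, have no ties and obey Eq.~\ref{eq:rl} exactly, for all $N$, $m$ and $n$. For every $t>0$, the space splits into finitely many Borel sets within each of which $D\le t$.}
\medskip

The last property shows how far this medium is from the RLM. A fixed positive fraction of any $N$ points have all mutual distances at most $1/2$. In the RLM with uniform distances, some $r$ points have this property with probability at most $N^r2^{-r(r-1)/2}$, so the largest such set has size $O(\log N)$ with high probability.

\subsection{High Dimensionality Limit}
\label{sec:limit}

This medium is a limit of Euclidean problems, by the standard embedding in a perturbed simplex. Draw an i.i.d.\ sequence $Y_1,Y_2,\ldots$ from it. Its distances are almost surely distinct, by Eq.~\ref{eq:goal1}. The $d\times d$ matrix with unit diagonal and off-diagonal entries $-D(Y_i,Y_j)/d$ is diagonally dominant. It is therefore the Gram matrix of vectors $v_i\in\mathbb{R}^d$, and
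\[
|v_i-v_j|^2=2+2D(Y_i,Y_j)/d\qquad(i\ne j).
\]
Let $\mu_d$ be uniform on the union of equal balls around the $v_i$. Take the balls so small that moving the points within them preserves the order of these distances.

For fixed $N$, points drawn from $\mu_d$ lie in distinct balls with probability tending to $1$. The strong law for bounded $U$-statistics says that the average of a bounded function over the $N$-tuples of distinct $Y_i$, $i\le d$, converges almost surely to its expectation. Apply it to the indicator of each ordering of the distances, for each $N$, and fix one sequence $(Y_i)$ for which these countably many limits hold.

Then, \emph{for each fixed $N$, the order of the distances in the Euclidean RPP with law $\mu_d$ converges in distribution to that of the deterministic medium.} In particular, all its Cox probabilities converge to Eq.~\ref{eq:rl}.

\section{Six-Point Test for Independent Distances}
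\label{sec:six}

The Cox probabilities miss the dependence, but other neighbor ranks detect it. In an arbitrary medium, let
\[
\Psi=\Pr\big(\max(D_{14},D_{15})<D_{13}\ \mbox{ and }\ \max(D_{24},D_{26})<D_{23}\big).
\]
This involves only the way in which points $1$ and $2$ rank their neighbors. Given $X_3=z$ and $X_4=w$, the two conditions are independent and have the same probability $Q(z,w)$. Since $\av{Q}=1/3$, one has $\Psi=\av{Q^2}\ge1/9$. For i.i.d.\ distances equality holds, because the two conditions use disjoint links.

Suppose conversely that $\Psi=1/9$, so that $Q=1/3$ almost everywhere. Define $U_{1j}=F_{X_1}(D_{1j})$ and $W_t$ as in Eq.~\ref{eq:W}, now with no symmetry assumed. Integrating out the fifth point shows that $Q(z,w)$ is the conditional mean of $U_{13}1_{U_{14}<U_{13}}$. Thus $Q(z,w)+Q(w,z)$ is the conditional mean of $\max(U_{13},U_{14})$, and
\[
\frac23=1-\int_0^1dt\int W_t(x,z)\,W_t(x,w)\,d\mu(x)
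\]
for almost all $(z,w)$. Multiply by $\phi(z)\phi(w)$, where $\phi\in L^2(\mu)$ has zero mean, and integrate:
\[
\int_0^1dt\int d\mu(x)\Big[\int W_t(x,z)\,\phi(z)\,d\mu(z)\Big]^2=0 .
\]
Let $\phi$ run over a countable orthonormal basis of the zero-mean functions. For almost every $(t,x)$, the function $W_t(x,\cdot)$ is then constant, and so equal to its mean $t$.

Hence $U_{12}$ is uniform given both endpoints. Applying the quantile function of $F_x$, the law of $D_{12}$ given $X_1=x$ and $X_2=z$ is $F_x$. By the symmetry of $D$ it is also $F_z$. So it is one fixed continuous law for almost all $(x,z)$, and the distances are i.i.d.

\medskip\noindent\textbf{Result 4.} \emph{Every medium has $\Psi\ge1/9$, with equality if and only if its distances are i.i.d.}
\medskip

In a deterministic medium the conditional law of $D_{12}$ is a point mass, so the inequality is strict. The medium of Result 3 thus has $\Phi=8/5$ and $\Psi>1/9$, and these are also the limiting values for the RPPs of Sec.~\ref{sec:limit}. Even its neighbor ranks do not have the joint law of the RLM.

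\section{Conclusion}
\label{sec:conc}

The finite-size formula of Ref.~\cite{tkm} has been identified as the equality case of a linear bound on five-point Cox probabilities. Its hypothesis of independent distances can be weakened exactly to Eq.~\ref{eq:cond}. For media with countably many types of point this gives no new law of neighbor ranks, but in general it admits distances that are completely fixed by the points.

Once the five-point Cox probabilities of a medium agree exactly with the RLM, those of larger systems carry no further information. They do not establish that a medium, or a high dimensional limit of RPPs, has independent distances. The six-point probability $\Psi$ settles this.

Two questions remain open. We do not know whether a separable metric space, with no link noise, can attain $\Phi=8/5$. Nor do we know whether the exponential order of the gap in Eq.~\ref{eq:dim} can be attained in $\mathbb{R}^d$.

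\section*{Appendix: Matrices with Orthogonal Rows}

In the following we construct $M_k$. The partial sums in the first step are the classical device for writing a traceless matrix as a commutator. The resulting four-block matrix is related to the quadruples of projections with scalar sum studied in Ref.~\cite{krs}.

\subsection*{Prescribed Diagonal Blocks}

Put $q=q_{k+9}$, and let $B$ be the $q\times q$ matrix with zeros on the diagonal and ones elsewhere. Its eigenvalues $q-1,-1,\ldots,-1$ can be written as $\sigma_j-\sigma_{j-1}$, where $\sigma_0=0$ and $\sigma_j=q-j$ for $1\le j\le q$. Let $E$ be the symmetric matrix with the same orthonormal eigenvectors and with eigenvalues $\sigma_j+\sigma_{j-1}$. Then
\[
G=\begin{pmatrix}B&E\\E&B\end{pmatrix}
\]
has eigenvalues $2\sigma_j$ and $-2\sigma_{j-1}$, for $1\le j\le q$. Since $\sigma_0=\sigma_q=0$, these form pairs $\pm\lambda$ with $|\lambda|<2q$.

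Let $O$ be the symmetric orthogonal matrix that exchanges the two eigenvectors of each pair, in an orthonormal eigenbasis. It anticommutes with $G$ and commutes with $G^2$. Hence $K=(4q^2I-G^2)^{1/2}O$ is symmetric, $GK+KG=0$ and $G^2+K^2=4q^2I$. It follows that
\[
C=\begin{pmatrix}G&K\\K&G\end{pmatrix}\qquad\mbox{satisfies}\qquad C^2=4q^2I .
\]
Write $C$ in $q\times q$ blocks $C_{\alpha\alpha'}$, indexed by the four sectors. Every diagonal block is $B$. Every entry has modulus at most $2q$, since each row has length $2q$.

\subsection*{Small Off-Diagonal Blocks}

Let $H_j$ be the normalized Sylvester--Hadamard matrix of order $q_j$. It is symmetric and orthogonal, with entries $\pm q_j^{-1/2}$. On $\mathbb{R}^{q_{k+1}}\otimes\cdots\otimes\mathbb{R}^{q_{k+8}}$, let $V_\alpha$ act by $H_{k+2\alpha-1}\otimes H_{k+2\alpha}$ on the two corresponding factors, and by the identity on the other six. Define $M_k$ by its blocks,
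\[
(M_k)_{\alpha\alpha'}=V_\alpha V_{\alpha'}\otimes C_{\alpha\alpha'} .
\]
Its rows are indexed by the sector and the letters $k+1,\ldots,k+9$, that is, by $\ell_{k+1}$. The three required properties hold:
\begin{enumerate}
\item The diagonal blocks are $I\otimes B$, whose entries are $e_k(1-\delta_{k+9})$.
\item For $\alpha\ne\alpha'$, the product $V_\alpha V_{\alpha'}$ has four Hadamard factors. The entries of that block are therefore at most $2q_{k+9}/q_{k+1}^2=2^{-k-3}$ in modulus.
\item $M_k$ is the conjugate of the block matrix $(I\otimes C_{\alpha\alpha'})$ by the symmetric orthogonal matrix $\bigoplus_\alpha V_\alpha\otimes I$. So it is symmetric and $M_k^2=4q^2I$, and its distinct rows are orthogonal.
\end{enumerate}

\end{document}
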